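# The Worst Case of the Path Packing Bound for Minimum Converter Wavelength Assignment

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we ask how far the path packing bound of Koster and Zymolka can lie below the minimum number of wavelength converters in an optical network. They gave instances in which the bound is zero although a converter is needed. For single-fiber networks with $W\ge 12$ wavelengths, we show that every connected topology with cyclomatic number $\beta$ has a subdivision on which the bound can be zero while $c\beta W$ converters are needed, where $c>0$ is an absolute constant. On no subdivision does the error exceed $\beta W$ by more than a constant depending on the topology. For rings with the same number of fibers on all links, we determine the worst case asymptotically: the bound can be zero while $W-O(W/\log W)$ converters are needed, and $W-1$ converters always suffice. The number of nodes in our instances grows polynomially with $W$.

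## 1 Introduction

Once an optical network has been dimensioned and its lightpaths have been routed, each lightpath must receive a wavelength on each of its links. A fiber carries every wavelength at most once, and a lightpath that changes its wavelength in a node requires a converter there. Minimizing the number of converters is $\mathcal{NP}$-hard, so solutions are usually found by heuristics and judged by a lower bound. For this purpose, Koster and Zymolka [7] proposed the linear relaxation of a path packing formulation, modeled on the stable set formulation of vertex coloring [10]. Its value $z_P^*$ met the optimum $z_P$ on all their test instances with known optimum. Their Theorem 1 shows that this can fail. From a graph whose chromatic number exceeds its fractional chromatic number by at least one, they build an instance with $z_P^*=0$ and $z_P>0$.

That theorem leaves open how large the error can be and which topologies admit it. Its networks have many parallel links, and taking disjoint copies increases the error only by enlarging the topology. In the literature, special topologies have been studied mainly through coloring. Koster [6] treated lightpaths with at most two links by edge coloring, and showed that they need no converters if all fiber numbers are even. On single-fiber trees, wavelength assignment separates into edge coloring problems at the nodes [3]. On single-fiber rings, deciding whether $z_P=0$ is the $\mathcal{NP}$-complete problem of coloring circular arcs [4], and full conversion in one node suffices [13]. We know of no earlier result that determines the worst value of $z_P-z_P^*$ for a topology with cycles.

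In this paper, we determine its order of growth for all such topologies. Let $\Gamma(G,W)$ be the supremum of $z_P-z_P^*$ over the single-fiber instances with $W$ wavelengths on subdivisions of a connected graph $G$. Let $\beta$ be the cyclomatic number of $G$. Theorem 1 states that
$$c\,\beta W\;\le\;\Gamma(G,W)\;\le\;\beta W+O_G(1)\qquad (W\ge 12)$$
with an absolute constant $c>0$. The lower bound is attained with $z_P^*=0$. Theorem 2 treats rings with any common number of fibers per link. There, $z_P^*=0$ is compatible with $z_P\ge W-O(W/\log W)$, whereas $z_P\le W-1$ always holds. It follows that the upper bound above is asymptotically exact for every cactus with a cycle.

**Keywords:** Optical Networks, Wavelength Assignment, Integrality Gap, Cycle Packing

## 2 Problem Description

A network is an undirected graph, possibly with parallel links. A lightpath is a simple path with at least one link. We write $\mathcal P_1$ for the set of paths in use and $d_p$ for the number of lightpaths along $p\in\mathcal P_1$. The spectrum $\Lambda$ has $W$ wavelengths, and every link has $\kappa$ fibers. The case $\kappa=1$ is called *single-fiber*. The *load* of a link is the number of lightpaths using it, and it is assumed to be at most $\kappa W$. An instance is *full* if all loads equal $\kappa W$.

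An assignment gives every lightpath a wavelength on each of its links, using no wavelength more than $\kappa$ times on a link. Each change of wavelength along a lightpath costs one converter. The Minimum Converter Wavelength Assignment Problem asks for the least number $z_P$ of converters.

The *cyclomatic number* $\beta(G)$ of a graph is the number of edges outside a maximal spanning forest. For a connected topology $G$, we put
$$\sigma(G)=\tfrac14\sum_{v:\ \deg v\ge3}(\deg v)^3 .$$
Subdividing edges changes neither $\beta(G)$ nor $\sigma(G)$. We write $[k]=\{1,\dots,k\}$, and logarithms are to base two.

## 3 Mathematical Formulations

In this section we recall the formulation of [7] and relate it to two others. These supply the upper bounds, and the second also drives the construction for rings.

### 3.1 Path Packing Formulation

Let $\mathcal S_p$ be the set of subpaths of $p$, and let $\mathcal S$ be the union of these sets. A *path packing* $\phi$ is a multi-set of members of $\mathcal S$ that uses each link at most $\kappa$ times. The multiplicity of $s$ in $\phi$ is $t^s_\phi$. By [7], $z_P$ is the optimum over the non-negative integers of

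$$\min\ \sum_{p\in\mathcal P_1}\Big(\sum_{s\in\mathcal S_p}y_p^s-d_p\Big)\tag{1}$$
$$\text{s.t.}\quad\sum_{s\in\mathcal S_p:\ \ell\in s}y^s_p=d_p\qquad\forall p\in\mathcal P_1,\ \ell\in p\tag{2}$$
$$\sum_\phi t^s_\phi x_\phi=\sum_{p:\ s\in\mathcal S_p}y^s_p\qquad\forall s\in\mathcal S\tag{3}$$
$$\sum_\phi x_\phi\le W.\tag{4}$$

The optimum over the non-negative reals is $z_P^*$. By (2), it is non-negative. In the next lemma, lightpaths along the same path are regarded as distinct.

**Lemma 1** *(a) Making an instance full by adding lightpaths with one link changes neither $z_P$ nor $z_P^*$.*

*(b) If some random path packing consists of entire lightpaths and contains each lightpath with probability $1/W$, then $z_P^*=0$.*

**Proof:** (a) Lightpaths with one link contribute zero to (1), and they can be deleted from the packings of any solution. Conversely, take a solution of the original instance. Use the empty packing to obtain equality in (4), and fill every packing to capacity with single links. By (2) and (3), the amount added on a link is $\kappa W$ minus its load. Both operations preserve integrality.

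(b) Set $x_\phi=W\Pr(\phi)$ and $y_p^p=d_p$, and set all other variables to zero. □

### 3.2 Local Formulation

Let $\kappa=1$ and fix a node $v$. For two links $e,f$ at $v$, let $d_{ef}$ be the number of lightpaths passing $v$ through $e$ and $f$. The subpaths of a packing that pass through $v$ form a matching $M$ on the set of links at $v$. This leads to the linear program
$$\mu_v=\max\Big\{\sum_M|M|\,\xi_M:\ \sum_{M\ni ef}\xi_M\le d_{ef}\ \ \forall ef,\quad\sum_M\xi_M\le W,\quad\xi\ge0\Big\}.\tag{5}$$
We round these programs and combine the results along a spanning tree, as is usual for path coloring in trees [3].

**Lemma 2** *Every single-fiber instance on a subdivision of a connected graph $G$ satisfies $z_P\le z_P^*+\beta(G)W+\sigma(G)$.*

**Proof:** Let $T_v$ be the number of lightpaths with $v$ as an inner node. A subpath has one more link than it has inner nodes. Hence, by (2), the objective (1) equals
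$$\sum_v\Big(T_v-\sum_p\ \sum_{s\in\mathcal S_p:\ v\text{ inner node of }s}y^s_p\Big).$$
The matchings induced at $v$ form a solution of (5) whose value is the inner double sum. Thus $z_P^*\ge\sum_v(T_v-\mu_v)$.

If $v$ has degree $d\le2$, then (5) has an integral optimum. Otherwise, a basic optimum has at most $\binom d2+1$ positive entries. Rounding them down loses at most $(\binom d2+1)d/2\le d^3/4$.

Give each copy of a matching in the integral solution its own wavelength. For each pair $ef$ in the matching, assign this wavelength on both $e$ and $f$ to a lightpath through $e$ and $f$ that has not yet been served. Complete the assignment arbitrarily on each link at $v$. Summed over all nodes, these local assignments use at most $z_P^*+\sigma(G)$ converters.

Root a spanning tree of the network. Proceeding from the root, permute $\Lambda$ in the local assignment of each node so that it agrees with that of its parent on the tree link between them. On each of the other $\beta(G)$ links, use the assignment of one end node. This costs at most $W$ further converters at the other end node. □

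### 3.3 Cycle Packing Formulation

For a digraph $D$, let $\nu(D)$ be the maximum number of arc-disjoint directed cycles. Let $\nu^*(D)$ be the maximum total weight of directed cycles when every arc has capacity one. We call $D$ *balanced* if in-degree equals out-degree at every node. In a balanced digraph, an optimal packing of either kind uses every arc completely, because the unused capacity is a circulation.

Consider a full instance on a ring, and direct its lightpaths clockwise. Its *lightpath digraph* $D$ has one arc for each lightpath, from its first node to its last. A set of arcs is balanced exactly when it loads all links equally. So $D$ is balanced, and every directed cycle $C$ has a constant load $w(C)\ge1$.

Cutting closed chains of lightpaths into turns around the ring is known from the minimization of add-drop multiplexers [1]. A related connection between circular arcs and Eulerian digraphs appears in [9].

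**Lemma 3** *A full ring instance satisfies $W-\nu(D)\le z_P\le W-1$. If $\kappa=1$, then $z_P=W-\nu(D)$ and $z_P^*=W-\nu^*(D)$.*

**Proof:** Splitting a lightpath at a node $v$ replaces an arc $(u,u')$ by $(u,v)$ and $(v,u')$. This raises $\nu$ by at most one. Indeed, take an optimal packing after the split, and consider the one or two cycles containing the new arcs. With the split undone, they form a non-empty balanced digraph, which contains a cycle.

Now split the lightpaths at all converters of an optimal assignment. Each wavelength loads every link exactly $\kappa$ times, so its arcs contain a cycle. Hence $W\le\nu(D)+z_P$.

For the upper bound, decompose $D$ into $\nu(D)$ cycles. Starting at one of its nodes, cut each cycle $C$ into $w(C)$ turns around the ring. List all $\kappa W$ turns, cycle by cycle, and give each wavelength to $\kappa$ consecutive turns of the list. A converter is needed only where consecutive turns of one cycle have different wavelengths. This happens at most $W-1$ times. For $\kappa=1$, it happens $\sum_C(w(C)-1)=W-\nu(D)$ times.

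Let $\kappa=1$. Cut the cycles of an optimal fractional packing $\xi$ in the same way, and give each turn of $C$ the weight $\xi_C$. This solves (2)–(4) with objective value $\sum_C\xi_C(w(C)-1)=W-\nu^*(D)$.

Conversely, multiply a rational optimum of (1)–(4) by a common denominator $q$. The result is an integer solution for the instance with $qW$ wavelengths and every lightpath repeated $q$ times. The digraph of that instance has at most $q\nu^*(D)$ arc-disjoint cycles. The first part gives $qz_P^*\ge qW-q\nu^*(D)$. □

## 4 Arbitrary Topologies

Throughout this section, $\kappa=1$ and $W\ge12$. Placing a bad instance on each of a family of disjoint cycles is not enough, since a graph of large girth has far fewer than $\beta$ edge-disjoint cycles. Instead, we let every branch node divide the spectrum into three classes. Some edges force the divisions at their two ends to agree, and the others force them to differ substantially. The relaxation does not detect the second requirement.

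### 4.1 Edge Selection

Let $G$ be connected with $\beta=\beta(G)\ge1$. We first derive an auxiliary graph $G'$ with degrees between two and four, allowing loops and parallel edges. If $\beta=1$, then $G'$ is one node with a loop, which represents the cycle of $G$.

If $\beta\ge2$, repeatedly delete nodes of degree one and suppress nodes of degree two. The result has minimum degree at least three and $n_E\ge\beta$ edges. At each node, divide the edge ends into *groups* of size three or four. At a node of degree five, use sizes three and two instead. The groups are the nodes of $G'$.

At a node of degree $d$, the group sizes minus two sum to at least $d/5$. Hence $\beta(G')\ge n_E-|V(G')|\ge n_E/5$. In both cases,
$$\beta(G')\ge\beta/5\qquad\text{and}\qquad|E(G')|\le5\beta(G').\tag{6}$$
The edges of $G'$ represent internally disjoint paths or cycles of $G$.

A *cut* is the set of edges between a node set and its complement. We need many edges that no cut can hit substantially without hitting many other edges as well.

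**Lemma 4** *There is an absolute constant $C\ge1$ such that $G'$ has an edge set $F$ with $|F|\ge\beta(G')/384$ and*
$$|\Delta\cap F|\le|F|/96+C\,|\Delta\setminus F|\qquad\text{for every cut }\Delta.$$

**Proof:** Put $b=\beta(G')$ and $\delta=1/96$. Choose $\eta\in(0,1)$ with $(5e/\eta)^{2\eta}\le2^{\delta/4}$, and let $C=1/\eta$. If $b\le4/\delta$, let $F$ consist of one edge of a cycle. This suffices because a cut meets a cycle in an even number of edges.

Otherwise, let $T$ be a maximal spanning forest and $B$ the set of the other $b$ edges. Choose $F$ uniformly among the subsets of $B$. Call a cut $\Delta$ *bad* if $|\Delta\setminus F|\le\eta b$ and $|\Delta\cap B|\ge\delta b/2$.

By (6), at most $R=(5e/\eta)^{\eta b}$ edge sets have size at most $\eta b$. A cut is determined by its intersection with $T$, and a bad cut has $|\Delta\cap T|\le\eta b$. So there are at most $R$ candidates. For each of them, $(\Delta\cap B)\setminus F$ is a uniform subset of $\Delta\cap B$. The candidate is therefore bad with probability at most $R\,2^{-\delta b/2}$. Thus a bad cut exists with probability at most
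$$R^2\,2^{-\delta b/2}\le2^{-\delta b/4}<\tfrac12.$$

Since $|F|\ge b/2$ with probability at least $1/2$, we can fix such an $F$ without bad cuts. If $|\Delta\setminus F|>\eta b$, then $|\Delta\cap F|\le b<C|\Delta\setminus F|$. Otherwise, $|\Delta\cap F|<\delta b/2\le\delta|F|$. □

### 4.2 Instance Generation

Write $W=12m+r$ with $0\le r<12$. The three classes have sizes $W_1=4m+r$ and $W_2=W_3=4m$. On an edge of $G'$ with ends $x$ and $y$, insert new nodes in the order
$$x_1,\ x_2,\ x_3,\quad\text{middle nodes},\quad y_3,\ y_2,\ y_1.$$
The *stub* of class $c$ at the end $x$ is the path from the branch node to $x_c$.

**Groups.** We assign classes to the pairs of ends in each group.

- In a group of size two, the only pair receives all three classes.
- In a group of size three, the three pairs receive different classes.
- In a group of size four, each of the three perfect matchings receives its own class, which goes to both of its pairs.

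Thus, among any three ends of a group, the three pairs have different classes. If a pair has class $c$, join its two stubs of class $c$ and route $W_c$ lightpaths along the resulting path. Along each stub of class $c$ that is not joined, also route $W_c$ lightpaths. All these lightpaths are said to have class $c$.

**Edges outside $F$.** There are no middle nodes. For each $c$, route $W_c$ lightpaths from $x_c$ to $y_c$.

**Edges in $F$.** Route $r$ lightpaths from $x_1$ to $y_1$, and add $m$ *blocks*. To describe a block, take the three Hamilton cycles $C_1=1234$, $C_2=1243$ and $C_3=1324$ of the complete graph $K_4$. Every edge of $K_4$ lies in two of them. A block has ten middle nodes of its own: one for each vertex $i$ of $K_4$, followed by one for each edge $ij$. Its 36 lightpaths are

- $x_c\to i$, for all $c$ and $i$;
- $i\to ij$, for every edge $ij$ and each of its two vertices $i$;
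- $ij\to y_c$, for all $c$ and all $ij\in C_c$.

At every inserted node, as many lightpaths begin as end. So every link on an edge of $G'$ has load exactly $W$. The other links of $G$ carry nothing.

A *chain* of class $c$ in a block is a sequence $x_c\to i\to ij\to y_c$ with $ij\in C_c$. Partitioning a block into chains is a $3\times4\times6$ planar transportation problem. Such problems with fractional but no integral solutions go back to Vlach [12].

**Lemma 5** *A block has eight chains of each class, and each of its lightpaths lies in exactly two chains. Its lightpaths cannot be partitioned into chains.*

**Proof:** The counts follow from the definition. Suppose there is a partition. Its chains of class $c$ use every vertex once and every edge of $C_c$ once. Directing $ij$ away from $i$ therefore orients $C_c$ cyclically. Since each lightpath $i\to ij$ is used once, the two cycles through an edge orient it oppositely. However, any cyclic orientations of $C_1$ and $C_2$ agree on exactly one of their common edges $12$ and $34$. □

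**Lemma 6** *The instance satisfies $z_P^*=0$.*

**Proof:** Choose one class $c$ for the whole network, with probability $W_c/W$. In every group, choose uniformly one lightpath from each bundle of $W_c$ parallel lightpaths of class $c$. On every edge, choose a connection from $x_c$ to $y_c$ as follows. Each direct lightpath has probability $1/W_c$, and each chain of class $c$ has probability $1/(2W_c)$. These probabilities sum to one.

The chosen lightpaths are link-disjoint. By Lemma 5, every lightpath is chosen with probability $1/W$. Now apply Lemma 1(b). □

### 4.3 Comparison

Fix an assignment with $z$ converters. Let $z_e$ count those at inner nodes of the edge $e$. Let $z_g$ count those at the branch node of the group $g$ on lightpaths of that group. For an end $x$ and $\lambda\in\Lambda$, let $f_x(\lambda)$ be the class of the lightpath that carries $\lambda$ on the first link of $x$. Let $\operatorname{dist}(x,y)$ be the number of wavelengths with $f_x(\lambda)\ne f_y(\lambda)$.

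**Lemma 7** *Two ends $x,y$ of a group $g$ satisfy $\operatorname{dist}(x,y)\le3z_g$. The two ends $x,y$ of an edge $e$ satisfy $\operatorname{dist}(x,y)\le2z_e$ if $e\notin F$, and $\operatorname{dist}(x,y)\ge m-2z_e$ if $e\in F$.*

**Proof:** In a group of size two, clearly $\operatorname{dist}(x,y)\le z_g$. In a larger group, take three ends including $x$ and $y$. Exactly $W$ lightpaths pass between two of them, and any two of these lightpaths share an end. At least $W-z_g$ of them are not converted at the branch node, and these have distinct wavelengths there.

Let one of them have class $c$ and wavelength $\lambda$. Suppose that at the third end, $\lambda$ is carried by a lightpath of another class. That lightpath continues to one of the first two ends, where $\lambda$ is occupied, so it is converted. This affects at most $2z_g$ wavelengths. Hence at least $W-3z_g$ wavelengths have the same class at all three ends.

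Now consider an edge $e$. Call $\lambda$ *undisturbed* if no converter at an inner node of $e$ converts from or to $\lambda$. At most $2z_e$ wavelengths are disturbed. Every link of $e$ carries every wavelength. So when a lightpath carrying an undisturbed $\lambda$ ends at an inner node, $\lambda$ passes to a lightpath beginning at that node. Consequently, $\lambda$ is carried by a sequence of entire lightpaths from $x_c$ to $y_{c'}$, where $c=f_x(\lambda)$ and $c'=f_y(\lambda)$. If $e\notin F$, this forces $c=c'$.

Let $e\in F$. With each block, associate the twelve wavelengths that its lightpaths $x_c\to i$ carry on the link leaving $x_3$ towards $y$. These sets are disjoint for different blocks. If all twelve were undisturbed and satisfied $f_x=f_y$, they would partition the block into chains, contrary to Lemma 5. So each of the $m$ blocks provides a wavelength that is disturbed or changes its class. □

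**Theorem 1** *There is an absolute constant $c>0$ with the following property. For every connected graph $G$ and every $W\ge12$, there is a single-fiber instance with $W$ wavelengths on a subdivision of $G$, with $O(W)$ new nodes per edge, such that*
$$z_P^*=0\qquad\text{and}\qquad z_P\ge c\,\beta(G)\,W.$$
*Consequently, $c\,\beta(G)W\le\Gamma(G,W)\le\beta(G)W+\sigma(G)$.*

**Proof:** The upper bound is Lemma 2. For the lower bound, assume $\beta(G)\ge1$ and take the instance above. Lemma 6 gives $z_P^*=0$.

Fix an assignment with $z$ converters. For each group $g$, put $f_g=f_x$ for one chosen end $x$ of $g$. Let $\Delta_\lambda$ be the set of edges $gg'$ of $G'$ with $f_g(\lambda)\ne f_{g'}(\lambda)$. For $e=gg'$, put $\varepsilon_e=2z_e+3z_g+3z_{g'}$. Groups have at most four ends, so $\sum_e\varepsilon_e\le12z$.

By Lemma 7 and the triangle inequality, an edge $e\notin F$ lies in at most $\varepsilon_e$ of the sets $\Delta_\lambda$. An edge $e\in F$ lies in at least $m-\varepsilon_e$ of them.

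Each $\Delta_\lambda$ is the union of the two cuts defined by $\{g:f_g(\lambda)=1\}$ and $\{g:f_g(\lambda)=2\}$. Lemma 4 yields
$$|\Delta_\lambda\cap F|\le|F|/48+2C\,|\Delta_\lambda\setminus F|.$$
Summing over $\lambda$ gives
$$m|F|-\sum_{e\in F}\varepsilon_e\le\frac{W|F|}{48}+2C\sum_{e\notin F}\varepsilon_e .$$
Since $m\ge W/24$, we obtain $24Cz\ge W|F|/48$. Finally, $|F|\ge\beta(G)/1920$ by Lemma 4 and (6). □

## 5 Ring Networks

In this section, $\kappa\ge1$ is arbitrary. By Lemma 3, we need a ring instance with $z_P^*=0$ whose lightpath digraph has few disjoint cycles. We first show how to turn a digraph that need not be balanced into such an instance, and then construct a suitable digraph.

### 5.1 Instance Generation

A *feedback arc set* is a set of arcs meeting every directed cycle. The *imbalance* of a digraph is $\sum_v\max\{0,\deg^-v-\deg^+v\}$. Balancing a digraph by additional arcs may create many new cycles. We avoid this by arranging many copies in a row and passing the imbalance from each copy to the next.

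**Lemma 8** *Let $H$ have imbalance $h$ and a feedback arc set of size $k=\nu^*(H)\ge1$. Let $W\ge h+k$ and $m=\lfloor(W-h)/k\rfloor$. For every $\kappa$, there is a full ring instance with $W$ wavelengths such that*
$$z_P^*=0\qquad\text{and}\qquad z_P\ge m\,(k-\nu(H)).$$
*If $H$ has $a$ arcs and no isolated nodes, the ring has $O(\kappa(ma+W))$ nodes.*

**Proof:** List the nodes of $H$ with excess in-degree as $p_1,\dots,p_h$, repeating each according to its excess. Likewise, list those with excess out-degree as $q_1,\dots,q_h$. Take copies $H^1,\dots,H^m$ and a new node $o$. For all $i\in[h]$, add the arcs
$$(o,q_i^1),\qquad(p_i^j,q_i^{j+1})\ \ (1\le j<m),\qquad(p_i^m,o).$$
Add $W-mk-h$ loops at $o$. The resulting digraph $D$ is balanced, and $o$ has in-degree $W-mk$. A cycle avoiding $o$ lies in a single copy. Thus
$$\nu(D)\le m\,\nu(H)+W-mk.\tag{7}$$
The $m$ copies of the feedback arc set and the arcs entering $o$ form a feedback arc set $F'$ of $D$ with $W$ arcs.

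Take a fractional packing of weight $k$ in each copy. It saturates the feedback arc set of that copy. The unused capacity in $D$ is a circulation, which we decompose into cycles. Each of these must pass through $o$, so their total weight is $W-mk$. Altogether, we have a fractional packing $\xi$ of weight $W$ that uses every arc completely.

Place the nodes of $D$ clockwise on a circle of circumference $\kappa$, in a topological order of $D-F'$. Draw every arc clockwise, with loops making one full turn. Only arcs of $F'$ can cross the gap between the last and the first node, and every cycle crosses it. Since $\xi$ has weight $W=|F'|$, exactly $W$ arcs cross the gap, and every cycle of positive weight goes around exactly once. As $D$ is balanced, the load is $W$ everywhere on the circle.

Subdivide each arc at new points into $O(\kappa)$ pieces of length less than $1/3$. Choose all old and new points to be distinct modulo one, and reduce the circle modulo one. The points become the nodes of a ring, and the pieces become lightpaths. This instance is full, and its lightpath digraph is a subdivision of $D$. Lemma 3 and (7) give the bound on $z_P$.

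Each cycle of $\xi$ now uses every link exactly $\kappa$ times, so it is a path packing of entire lightpaths. Choosing the cycle $C$ with probability $\xi_C/W$ and applying Lemma 1(b) gives $z_P^*=0$. □

### 5.2 Digraphs with Few Disjoint Cycles

Krivelevich et al. [8] constructed digraphs on $n$ nodes with $\nu^*/\nu=\Omega(\log n/\log\log n)$. They coupled copies of the grid of Garg, Vazirani and Yannakakis [5] along a graph of large girth. We borrow their idea of coupling grids, but use a random permutation for the coupling. The following estimate is proved by exposing the permutation one value at a time, as in the study of randomly glued surfaces [11]. Here $\operatorname{cyc}$ denotes the number of cycles of a permutation.

**Lemma 9** *Let $k\ge2$, and let $f,g$ be permutations of $[k]$ with at most three fixed points each. For a uniformly random permutation $\pi$ and $t>0$,*
$$\Pr\big(\operatorname{cyc}(\pi^{-1}g\pi f)\ge6+2t\big)\le14^k\,k^{-t}.$$

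**Proof:** Let $A$ and $B$ be disjoint copies of $[k]$. Let $\psi_0$ act as $f$ on $A$ and as $g$ on $B$. Put $a_j=j\in A$ and $b_j=\pi(j)\in B$, and define $\psi_j=(a_j\ b_j)\,\psi_{j-1}$. Then $\psi_k$ exchanges $A$ and $B$, and its square acts on $A$ as $\pi^{-1}g\pi f$. Hence $\operatorname{cyc}(\psi_k)=\operatorname{cyc}(\pi^{-1}g\pi f)$.

After step $j$, call an element *open* if it is not among $a_1,b_1,\dots,a_j,b_j$. Let $\Phi_j$ count the cycles of $\psi_j$ with at most one open element. Then $\Phi_0\le6$ and $\Phi_k=\operatorname{cyc}(\psi_k)$.

If $a_j$ and $b_j$ lie in different cycles, step $j$ merges these cycles. If they had $p,q\ge1$ open elements, the merged cycle has $p+q-2$. It can be counted only if $\min\{p,q\}=1$, so $\Phi$ does not increase.

Otherwise, the step splits a cycle $(a_j,u_1,\dots,b_j,v_1,\dots)$ into $(a_j,u_1,\dots)$ and $(b_j,v_1,\dots)$. This increases $\Phi$ by at most two. An increase requires $b_j$ to be one of the two open elements following $a_j$ on the cycle, or one of the two preceding it.

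Given the earlier steps, $b_j$ is uniform among $k-j+1$ elements. So $\Phi$ increases with conditional probability at most $4/(k-j+1)$. The number $X$ of increasing steps therefore satisfies
$$\mathbb E\,k^X\le\prod_{i=1}^k\Big(1+\frac{4k}{i}\Big)=\binom{5k}{k}\le(5e)^k<14^k.$$
Since $\Phi_k\le6+2X$, Markov's inequality completes the proof. □

We next describe the grid, which we call a *wall*. Fix a sequence of $T=\binom k2$ transpositions of neighboring positions that reverses the order of $[k]$. The wall has nodes $(t,a)$ for $0\le t\le T$ and $a\in[k]$, where $a$ is the *track*.

Suppose the $t$-th transposition exchanges $a$ and $a+1$. Then $(t-1,a)$ and $(t-1,a+1)$ have arcs to a new node $u_t$. A single arc, the *bridge*, leads from $u_t$ to a new node $v_t$, which has arcs to $(t,a)$ and $(t,a+1)$. Every other track $a'$ has an arc from $(t-1,a')$ to $(t,a')$. Input $i$ is the node $(0,i)$, and output $i$ is the node $(T,k+1-i)$.

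The path that starts at input $i$ and changes track at every bridge it meets ends at output $i$. We call it *canonical*. Every arc lies on at most two canonical paths.

In contrast, arc-disjoint paths from inputs to outputs keep the order of their tracks. They occupy distinct tracks at all times, and if one of them uses a bridge, the other track leading to that bridge is empty. So they define a strictly decreasing partial map from input numbers to output numbers.

A *double wall* consists of two walls and nodes $s_i,t_i$ for $i\in[k]$. The node $s_i$ has arcs to both inputs $i$, and both outputs $i$ have arcs to $t_i$. For a permutation $\pi$, the digraph $H_\pi$ consists of two double walls, with terminals $s_i,t_i$ and $s'_i,t'_i$, together with the arcs
$$(t_i,s'_{\pi(i)})\quad\text{and}\quad(t'_{\pi(i)},s_i)\qquad(i\in[k]).$$

**Lemma 10** *Let $k\ge2$. Every $H_\pi$ has $O(k^3)$ arcs, imbalance $2k^2$, and a feedback arc set of size $k=\nu^*(H_\pi)$. For some $\pi$,*
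$$\nu(H_\pi)\le6+\frac{22k}{\log k}.$$

**Proof:** The nodes with excess in-degree are the $4\binom k2$ nodes $u_t$ and the $2k$ nodes $t_i,t_i'$, each with excess one. This gives imbalance $2k^2$. The $k$ arcs entering the nodes $s_i$ meet all cycles.

For each $i$, combine canonical path $i$ in the first double wall with canonical path $\pi(i)$ in the second to form a cycle. Do this once in the first wall of each double wall and once in the second wall of each. Giving these $2k$ cycles weight $1/2$ shows that $\nu^*(H_\pi)=k$.

A family of arc-disjoint cycles visits each terminal at most once. It therefore defines partial injections $f$ and $g$ of $[k]$ in the two double walls, each a union of two decreasing maps. Its cycles correspond to distinct cycles of $\pi^{-1}g\pi f$.

Such a partial injection has at most two fixed points. It is determined by stating, for each input and each output, whether it is unused, used in the first wall, or used in the second. So there are at most $9^k$ possibilities, and the list of possibilities does not depend on $\pi$.

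Extend each of them to a permutation by joining all its non-cyclic orbits into one cycle. This adds at most one fixed point, and it preserves the existing cycles of $\pi^{-1}g\pi f$. Apply Lemma 9 to all pairs of extensions, with $t=11k/\log k$. The failure probabilities sum to at most $81^k\cdot14^k\cdot2^{-11k}<1$. Hence some $\pi$ satisfies the bound for all pairs. □

### 5.3 Comparison

**Theorem 2** *Consider rings with $W$ wavelengths and $\kappa$ fibers on every link. Every instance satisfies $z_P\le W-1$. There is an absolute constant $W_0$ such that, for all $W\ge W_0$ and all $\kappa\ge1$, some instance with $O(\kappa W^2)$ nodes satisfies*
$$z_P^*=0\qquad\text{and}\qquad z_P\ge W-\frac{70\,W}{\log W}.$$

**Proof:** The first statement follows from Lemmas 1(a) and 3. For the second, let $k=\lfloor W^{1/3}\rfloor$ and apply Lemma 8 to the digraph of Lemma 10. Then $z_P^*=0$ and $mk\ge W-2k^2-k$. For large $W$, it follows that
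$$z_P\ge(W-2k^2-k)\Big(1-\frac6k-\frac{22}{\log k}\Big)=W-(66+o(1))\frac{W}{\log W}.$$
This estimate does not involve $\kappa$. The ring has $O(\kappa Wk^2)$ nodes. □

A *cactus* is a connected graph whose cycles are pairwise edge-disjoint. It has exactly $\beta(G)$ cycles. Cacti show that the coefficient of $W$ in the upper bound of Theorem 1 cannot be lowered for any value of $\beta$.

**Corollary 1** *For every fixed cactus $G$ with a cycle, $\Gamma(G,W)=(1-O(1/\log W))\,\beta(G)W$ as $W\to\infty$.*

**Proof:** Subdivide every cycle to carry the single-fiber instance of Theorem 2. Additional ring nodes are harmless, since they are isolated in the lightpath digraph. The instances use disjoint links, so their converter numbers add up. The union of their random path packings satisfies Lemma 1(b), which gives $z_P^*=0$. The upper bound is Lemma 2. □

## 6 Concluding Remarks

We have determined the order of the worst error of the path packing bound on the single-fiber subdivisions of every connected topology. As $W$ grows, the error stays bounded for trees and has order $\beta W$ otherwise. On rings with uniform fiber numbers, the bound can be zero on instances that need asymptotically as many converters as any instance can. Our networks have a number of nodes that grows with $W$, so the results do not conflict with the good performance reported in [7] for small backbone networks.

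The second-order term for rings remains open. Campos et al. [2, Corollary 14.5] bound the size of a minimum feedback vertex set of a digraph by a polynomial in its maximum number of vertex-disjoint cycles. Applied to the line digraph of $D$, this bounds $\nu^*(D)$ by a polynomial in $\nu(D)$. For $\kappa=1$ we have $\nu^*(D)\le W$, so Lemma 3 gives $z_P-z_P^*\le W-\Omega(W^a)$ for some $a>0$. This still leaves a gap to Theorem 2.

The constant $c$ in Theorem 1 is small, and we have not tried to optimize it. Two directions for further research are to find the exact coefficient of $W$ for topologies other than trees and cacti, and to extend Theorem 1 to several fibers per link.
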